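# An Exact Sufficient Condition of Optimality for the Relative Pose Problem Between Cameras, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Relative Pose problem (RPp), posed with the squared epipolar error, minimizes a quadratic form over the normalized essential matrices. Garcia-Salguero and Gonzalez-Jimenez gave a sufficient condition that certifies a solution up to a fixed tolerance. We give a condition with no tolerance. It applies to candidates whose cost is below $2\mu_2$, where $\mu_1\le\dots\le\mu_9$ are the eigenvalues of the data matrix, and it needs one $3\times3$ singular value decomposition per candidate.

It follows that the minimizer is unique up to sign, and a known semidefinite relaxation is tight, whenever the optimal cost satisfies $f^\star<\mu_2^2/(2\mu_9)$. For uniformly non-degenerate scenes, a weighted version tolerates noise proportional to the parallax, which is the best possible order. Conversely, there is an absolute constant $K$ such that every semidefinite relaxation with data-independent constraints and a semialgebraic lifting, whatever its size, fails to be tight on an eight-point instance with $f^\star\le K\mu_2^2/\mu_9$.

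**Index Terms.** Relative Pose problem; sufficient optimality condition; semidefinite relaxation; spectral analysis; sums of squares

## I. Introduction

Given $N$ pairs of corresponding bearing vectors in two calibrated central cameras, the RPp asks for the rotation and the translation direction between the cameras. It is a basic step in visual odometry and structure from motion. A standard formulation encodes the pose in an essential matrix and minimizes the squared epipolar error [2]. This problem is non-convex, so the output of a local solver needs a certificate.

Most fast certificates come from semidefinite relaxations. Briales *et al.* [3] found their relaxation tight in all their experiments and left a proof of tightness open. Zhao [4] introduced a relaxation with seven constraints, on which the certifier of [5] is built. Redundant constraints were added in [6], [7], where tightness is supported by experiments and checked after solving the relaxation.

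Sufficient conditions avoid solving a relaxation. They are known for rotation averaging [8], and Cifuentes *et al.* [9] give a general theory of tightness under small perturbations. Tang *et al.* [10] prove tightness on Stiefel and flag manifolds when a linear term dominates the cost, but the RPp has no linear term. In the other direction, Brynte *et al.* [11] construct non-tight instances for the standard relaxations of several rotation problems.

The closest work is that of Garcia-Salguero and Gonzalez-Jimenez [1]. Their Theorem 3.1 assumes that the candidate has cost at most $\epsilon_0$. It gives an inequality under which the Hessian of a Lagrangian has no eigenvalue below $-\epsilon_0$. Since the cost is non-negative, the assumption already places the candidate within $\epsilon_0$ of the optimal value, and for $\epsilon_0=0$ only solutions of zero cost qualify. We know of no earlier explicit threshold for exact optimality in the noisy RPp.

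### A. Contributions

1. Theorem 3.1 gives a closed-form lower bound on the optimal cost from any candidate of cost below $2\mu_2$, and characterizes when it proves exact optimality.
2. Corollary 3.1.1 gives an a priori region in which a point of low cost is globally optimal if and only if it is stationary. Its constant 3 cannot be lowered.
3. Corollary 3.1.2 gives an explicit noise threshold. For uniformly non-degenerate scenes it has the optimal order in the parallax.
4. Proposition 5.1 shows that the relaxations used in [1] can lose tightness under arbitrarily small noise. Theorem 5.1 shows that no fixed semidefinite relaxation, in the sense of Section V-C, improves the threshold $\mu_2^2/\mu_9$ by more than a constant factor. In particular, the relaxation of [3] is not always tight.

The proofs use the classical reverse Cauchy–Schwarz inequality and the $4\times4$ model of essential matrices from [12]. Theorem 5.1 follows the method of Scheiderer [13] and Fawzi [14], which rests on [15]. Its new ingredient is a family of correspondences whose limit is a non-negative biquadratic polynomial that is not a sum of squares, a phenomenon known from [16].

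### B. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. The symmetric part of $F$ is $\operatorname{sym}F$, its cofactor matrix is $\operatorname{cof}F$, and $[t]_\times$ is the cross-product matrix of $t$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $E_0=\operatorname{diag}(1,1,0)$. A quadratic form and its bilinear form share one letter.

## II. Relative Pose problem and Optimality Certification

### A. Relative Pose problem

The set $\mathbb E=\{[t]_\times R:\|t\|=1,\ R\in SO(3)\}$ consists of the matrices with singular values $(1,1,0)$. Equivalently, it consists of all $UE_0V^T$ with $U,V\in SO(3)$. For unit bearing vectors $(b_i',b_i)$ the problem is
$$f^\star=\min_{E\in\mathbb E}f(E),\qquad f(F)=\frac1N\sum_{i=1}^N(b_i'^TFb_i)^2=\langle F,QF\rangle .$$
The data matrix $Q$ acts on $\mathbb R^{3\times3}$. Its eigenvalues $0\le\mu_1\le\dots\le\mu_9$ sum to 1. For a candidate $E\in\mathbb E$ we put $\lambda=f(E)/2$, so that $\lambda\ge\mu_1$.

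The tangent space of $\mathbb E$ at $E_0$ consists of the matrices with skew-symmetric upper-left $2\times2$ block and zero $(3,3)$ entry. A point $E$ is *stationary* if $QE$ is orthogonal to the tangent space at $E$. In that case a common rotation of the first two columns of $U$ and $V$ gives
$$E=UE_0V^T,\qquad QE=U\operatorname{diag}(\lambda+s,\lambda-s,g)V^T,\qquad s\ge0. \tag{1}$$
We define $\rho=s+|g|$.

### B. Optimality Certification

Shor's relaxation replaces the products of the unknowns by the entries of a positive semidefinite (PSD) matrix. A relaxation is *tight* if its value equals $f^\star$.

Let (R) be Shor's relaxation for the seven constraints
$$t^Tt=1,\qquad EE^T=(t^Tt)I-tt^T .$$
This is the relaxation of [4]. Those of [1], [5] drop one of its constraints. Let (R+) be the relaxation, used in [6], [7], that adds
$$q^Tq=1,\qquad E^TE=(q^Tq)I-qq^T,\qquad \operatorname{cof}E=tq^T .$$

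## III. An Exact Sufficient Condition for Optimality

**Theorem 3.1 (Exact Optimality Condition).** Let $E\in\mathbb E$ satisfy $f(E)<2\mu_2$. Let $\sigma_1\ge\sigma_2\ge\sigma_3$ be the singular values of $Z=\mu_2E-QE$. Then
$$f^\star\ \ge\ 2\mu_2-\frac{(\sigma_1+\sigma_2)^2}{2\mu_2-f(E)} . \tag{2}$$
The right-hand side equals $f(E)$ if and only if $E$ is stationary and
$$\rho\le\mu_2-\lambda. \tag{3}$$
In that case $E$ is a global minimizer and (R+) is tight. If moreover (3) is strict, $\pm E$ are the only global minimizers.

The bound (2) does not require stationarity, so it also bounds the suboptimality of an inexact numerical solution.

For the a priori version, define the *parallax* $\tau$ and the *spread* $\beta$ of the data by
$$\tau^2=\min_{R\in SO(3)}\frac1N\sum_i\|b_i'-Rb_i\|^2,\qquad \beta^2=\min_{A=A^T,\ \|A\|=1}\frac1N\sum_i(b_i^TAb_i)^2 .$$
Thus $\beta>0$ unless the features $b_i$ lie on a conic. Section IV-C shows that $\mu_2\le\tau^2/2$. When $\mu_2>0$ we may therefore put $\chi=\max\{1,\beta/(12\tau)\}$.

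**Corollary 3.1.1.** Let $2\ell$ be the cost of some point of $\mathbb E$, for instance the output of the eight-point algorithm. Suppose that $\ell<\mu_2$ and
$$3(\ell-\mu_1)(\mu_9-\ell)<\chi^2(\mu_2-\ell)^2. \tag{4}$$
Then (R+) is tight, and up to sign there is exactly one stationary point of cost at most $2\ell$, namely the global minimizer. The hypotheses hold in particular if $2\ell<\mu_2^2/(2\mu_9)$.

*Proof.* Let $E$ be stationary with $\lambda\le\ell$; every global minimizer is such a point. The function $x\mapsto\chi^2(\mu_2-x)^2-3(x-\mu_1)(\mu_9-x)$ is convex, positive at $\ell$ and non-positive at $\mu_2$. It is therefore positive at $\lambda$.

Expanding $\langle E,(Q-\mu_1I)(\mu_9I-Q)E\rangle\ge0$, as in [17], gives
$$2s^2+g^2=\|QE-\lambda E\|^2\le2(\lambda-\mu_1)(\mu_9-\lambda).$$
By Cauchy–Schwarz $\rho^2\le\frac32(2s^2+g^2)$, so $\rho<\chi(\mu_2-\lambda)$. If $\chi=1$, apply Theorem 3.1. Otherwise apply Theorem 4.1 with Proposition 4.1.

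For the last claim, $\ell\mu_9<\mu_2^2/4$ gives $\ell<\mu_2$ and
$$3\ell(\mu_9-\ell)<\tfrac34\mu_2^2-3\ell^2=(\mu_2-\ell)^2-(\tfrac12\mu_2-2\ell)^2 .\qquad\square$$

**Corollary 3.1.2.** Let bars denote the quantities of a noise-free instance, with $\bar f(\bar E)=0$ and $\bar\mu_2>0$. Perturb the unit bearings arbitrarily, with root-mean-square displacement at most $\nu$ in each view. If
$$\nu\le\bar\mu_2\max\Big\{\frac14,\ \frac{\bar\beta}{40\,\bar\tau}\Big\}, \tag{5}$$
then Corollary 3.1.1 applies to the perturbed instance with $2\ell=f(\bar E)$.

*Proof.* By the triangle inequality, each of $\sqrt{\mu_2}$, $\tau$, $\beta$ and $\sqrt{f(\bar E)}$ changes by at most $2\nu$. Hence $\ell\le2\nu^2$, and the left side of (4) is at most $6\nu^2$. Taking traces gives $\bar\mu_2\le1/8$ and $\bar\beta^2\le1/6$. Also $\bar\mu_2\le\bar\tau^2/2$ and $\bar\tau\le2$. We may assume equality in (5).

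If $\nu=\bar\mu_2/4$, then $2\nu\le0.177\sqrt{\bar\mu_2}$. Hence $\mu_2-\ell\ge0.66\bar\mu_2>\sqrt6\,\nu$.

If $\nu=\bar\beta\bar\mu_2/(40\bar\tau)$, then $2\nu\le0.0145\sqrt{\bar\mu_2}$ and $2\nu\le\bar\beta/20$. Hence $\mu_2-\ell\ge0.97\bar\mu_2$, $\tau\le1.02\bar\tau$ and $\beta\ge0.95\bar\beta$. It follows that $\chi(\mu_2-\ell)\ge3\nu>\sqrt6\,\nu$. $\square$

*Remark 1.* Call a family of noise-free scenes *uniformly non-degenerate* if $\bar\beta$ and $\bar\mu_2/\bar\tau^2$ are bounded below by positive constants. For such a family, (5) allows noise of order $\bar\tau$ as $\bar\tau\to0$, whereas its first term alone allows only $\bar\tau^2$. The order $\bar\tau$ is optimal. Indeed, a perturbation of size $\bar\tau$ achieves $b_i'=Rb_i$ for all $i$, and then every $[t]_\times R$ is a minimizer.

*Proof of Theorem 3.1.* Suppose a symmetric bilinear form $B$ has at most one positive eigenvalue and $B(E,E)>0$. Then
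$$B(E,F)^2-B(E,E)B(F,F)\ge0\quad\text{for all }F, \tag{6}$$
since otherwise $B$ would be positive definite on a plane. This is the reverse Cauchy–Schwarz inequality.

Take the form of $\mu_2I-Q$ and put $\gamma=\mu_2-\lambda>0$. Then $B(E,E)=2\gamma$ and $B(E,F)=\langle Z,F\rangle$. By von Neumann's trace inequality, $\max_{F\in\mathbb E}|\langle Z,F\rangle|=\sigma_1+\sigma_2$. So for $F\in\mathbb E$, (6) gives
$$2\mu_2-f(F)\le(\sigma_1+\sigma_2)^2/(2\gamma),$$
which is (2).

The bound equals $f(E)$ exactly when $\sigma_1+\sigma_2=2\gamma=\langle Z,E\rangle$. In that case $E$ maximizes $\langle Z,\cdot\rangle$ on $\mathbb E$, so $Z$ is normal to $\mathbb E$ at $E$. Since $E$ is normal too, $E$ is stationary.

At a stationary point, (1) gives $Z=U\operatorname{diag}(\gamma-s,\gamma+s,-g)V^T$. If $\sigma_1+\sigma_2=2\gamma$, then $\gamma+s+|g|\le2\gamma$, which is (3). Conversely, (3) gives $\gamma+s\ge\gamma-s\ge|g|$, so $\sigma_1+\sigma_2=2\gamma$.

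Tightness and uniqueness are the case $\kappa=1$ of Theorem 4.1 below. $\square$

## IV. A Unified Sufficient Condition: Weighting Rotation and Translation

At small parallax the cost is much less sensitive to translation than to rotation. The next condition weights the two separately.

**Theorem 4.1.** Let $E=[t]_\times R$ be stationary and let $\kappa\ge1$. Put
$$H(F)=f(F)-\lambda\|F\|^2,\qquad n_\kappa(F)=\|F\|^2+(\kappa-1)\|\operatorname{sym}(FR^T)\|^2 .$$
Let $\gamma_\kappa$ be the second smallest generalized eigenvalue of $H$ with respect to $n_\kappa$. If $\gamma_\kappa>0$ and $\rho\le\sqrt\kappa\,\gamma_\kappa$, then $E$ is a global minimizer and (R+) is tight. If $\rho<\sqrt\kappa\,\gamma_\kappa$, then $\pm E$ are the only global minimizers.

Since $\gamma_1=\mu_2-\lambda$, the case $\kappa=1$ is condition (3).

### A. A Cone of Certificates

We use the model of [12]. Write $F=\operatorname{sym}F+[v]_\times$ and set
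$$M(F)=\begin{pmatrix}\frac12\operatorname{tr}F&v^T\\ v&\operatorname{sym}F-\frac12(\operatorname{tr}F)I\end{pmatrix}.$$
This is an isometry onto the traceless symmetric $4\times4$ matrices.

Identify $\mathbb R^4$ with the quaternions, with $e_0=1$. Then $M(ac^T)$ is the matrix of $x\mapsto-\frac12axc$. Consequently, if unit quaternions $u,w$ represent $U,V\in SO(3)$, then
$$M(UFV^T)=O\,M(F)\,O^T,\qquad O:x\mapsto ux\bar w. \tag{7}$$
Since $M(E_0)=\operatorname{diag}(1,0,0,-1)$, the matrix $M(F)$ has rank two for every $F\in\mathbb E$.

Let $\mathcal K$ be the convex cone of quadratic forms in $F$ generated by the squares of linear forms and by the forms $-\det(W^TM(F)W)$ with $W\in\mathbb R^{4\times2}$.

**Lemma 4.1.** Every form in $\mathcal K$ is non-negative on $\mathbb E$. If $f-\lambda\|\cdot\|^2\in\mathcal K$, then the value of (R+) is at least $2\lambda$.

*Proof.* Use the basis $(e_0\wedge e_i\pm e_j\wedge e_k)/\sqrt2$ of $\Lambda^2\mathbb R^4$, with $(i,j,k)$ cyclic and the three plus signs first. In this basis $O$ acts as $U\oplus V$, and the matrix $\Lambda^2M(F)$ of $2\times2$ minors satisfies
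$$-\Lambda^2M(F)=\frac12\begin{pmatrix}\frac12\|F\|^2I-FF^T&\operatorname{cof}F\\ (\operatorname{cof}F)^T&\frac12\|F\|^2I-F^TF\end{pmatrix}.$$
This is a direct computation for diagonal $F$, and (7) extends it to all $F$.

Modulo linear combinations of the constraints of (R+), we have $\|F\|^2=2$, and the right side is $\frac12\binom tq\binom tq^T$. By Cauchy–Binet, each form $-\det(W^TM(F)W)$ then reduces to the square of a linear form in $(t,q)$. So every form in $\mathcal K$ reduces to a sum of squares, which gives both claims. $\square$

**Lemma 4.2.** Let $T\in\mathbb R^{4\times4}$ and $\tilde M=T^TM(F)T$. If $Y$ is symmetric with $\|Y\|_2\le1$, then $2\|\tilde M\|^2-\langle Y,\tilde M\rangle^2\in\mathcal K$.

*Proof.* Write $Y$ as a convex combination $\sum\alpha_kY_k$ of symmetric orthogonal matrices. The form $\sum\alpha_k\langle Y_k,\tilde M\rangle^2-\langle Y,\tilde M\rangle^2$ is PSD, so we may assume that $Y$ is orthogonal. After absorbing an orthogonal matrix into $T$, we have $Y=\operatorname{diag}(y_i)$ with $y_i=\pm1$. The form then equals
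$$(\operatorname{tr}\tilde M)^2+4\sum_{i<j,\ y_i\ne y_j}\tilde M_{ij}^2+4\sum_{i<j,\ y_i=y_j}\big(\tilde M_{ij}^2-\tilde M_{ii}\tilde M_{jj}\big).\qquad\square$$

### B. Proof of Theorem 4.1

In the frames of (1), $M(QE-\lambda E)-\frac g2I=\operatorname{diag}(0,s-g,-s-g,0)$. By (7), in any frames there is therefore a symmetric $C$ with
$$C\,M(E)=0,\qquad\|C\|_2=\rho,\qquad H(E,F)=\langle C,M(F)\rangle\ \text{ for all }F .$$
Rotate the two camera frames so that $R=I$ and $t=e_3$. Then $M(E)=e_0e_3^T+e_3e_0^T$, and $C$ is supported on the span of $e_1,e_2$.

Write $\gamma=\gamma_\kappa$ and put
$$T=\operatorname{diag}(\kappa^{-1/4},\kappa^{1/4},\kappa^{1/4},\kappa^{1/4}),\qquad \tilde M=TM(F)T,\qquad Y=M(E)-\frac{C}{\gamma\sqrt\kappa}.$$
The hypothesis gives $\|Y\|_2\le1$. From the definition of $M$,
$$n_\kappa(F)-\|\tilde M\|^2=\tfrac14(\kappa-\kappa^{-1})(\operatorname{tr}F)^2 . \tag{8}$$

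The form $B=\gamma n_\kappa-H$ has at most one positive eigenvalue. Since $\operatorname{sym}E=0$, it satisfies $B(E,E)=2\gamma$ and
$$B(E,F)=\gamma\langle E,F\rangle-\langle C,M(F)\rangle=\gamma\langle Y,\tilde M\rangle .$$
Hence
$$H(F)=\Big[\frac{B(E,F)^2}{2\gamma}-B(F,F)\Big]+\gamma\Big[n_\kappa(F)-\|\tilde M\|^2\Big]+\frac\gamma2\Big[2\|\tilde M\|^2-\langle Y,\tilde M\rangle^2\Big].$$
The three brackets lie in $\mathcal K$ by (6), (8) and Lemma 4.2. By Lemma 4.1 the value of (R+) is at least $2\lambda=f(E)\ge f^\star$. This proves optimality and tightness.

Now let $\rho<\gamma\sqrt\kappa$ and let $F$ be a minimizer, so that the third bracket vanishes. Write $\tilde M=m_1w_1w_1^T+m_2w_2w_2^T$ with $w_1,w_2$ orthonormal, and put $y_j=w_j^TYw_j\in[-1,1]$. The equality $(m_1y_1+m_2y_2)^2=2(m_1^2+m_2^2)$ forces $|y_j|=1$ and $(m_1,m_2)$ parallel to $(y_1,y_2)$. The eigenvalues $\pm1$ of $Y$ are simple, with the same eigenvectors as for $M(E)$. So $\tilde M$ is a multiple of $M(E)=TM(E)T$, and $F=\pm E$. $\square$

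### C. Choosing the Weight

Let $R_0$ attain the minimum that defines $\tau$, and put $h_i=R_0b_i$. For every $F$,
$$b_i'^TFb_i=h_i^T\operatorname{sym}(FR_0^T)h_i+(b_i'-h_i)^TFb_i .$$
On the three-dimensional space where $FR_0^T$ is skew-symmetric, this gives $f(F)\le\tau^2\|F\|^2/2$. Hence $\mu_2\le\tau^2/2$. For general $F$ it gives
$$\beta\,\|\operatorname{sym}(FR_0^T)\|\le\sqrt{f(F)}+\tau\|F\|_2 . \tag{9}$$

**Proposition 4.1.** Let $E$ be stationary with $\lambda<\mu_2$, and let $\kappa=1+\beta^2/(36\tau^2)$. For one of the two decompositions $E=[t]_\times R$ we have $\gamma_\kappa\ge(\mu_2-\lambda)/2$. In particular, $\sqrt\kappa\,\gamma_\kappa\ge\beta(\mu_2-\lambda)/(12\tau)$.

*Proof.* Rotate one frame so that $R_0=I$. By (7), $M(E)=uw^T+wu^T$, where the orthonormal quaternions $u,w$ represent the rotations of the two decompositions. Their vector parts satisfy $\|u'\|^2+\|w'\|^2\ge1$. The lower-right block of $M(E)$ has norm at most $\|\operatorname{sym}E\|$, so $\sqrt2\,\|u'\|\|w'\|\le\|\operatorname{sym}E\|$.

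Thus the smaller vector part, say $u'$, has norm at most $\|\operatorname{sym}E\|$. The corresponding rotation satisfies $\|R-I\|_2=2\|u'\|$. Since $f(E)<2\mu_2\le\tau^2$, (9) gives $\beta\|R-I\|_2\le4\tau$.

Let $F$ be orthogonal to the first eigenvector of $Q$, so that $\|F\|^2\le f(F)/\mu_2$. By (9),
$$\beta\,\|\operatorname{sym}(FR^T)\|\le\sqrt{f(F)}+5\tau\|F\|\le6\tau\sqrt{f(F)/\mu_2}.$$
So $n_\kappa\le2f/\mu_2$ and $H\ge(1-\lambda/\mu_2)f$ on an eight-dimensional subspace. The Courant–Fischer theorem gives the claim. $\square$

This completes the proofs of the results of Section III.

## V. Limits of Certification

### A. The Constant 3 Cannot Be Lowered

Let $d$ be the diagonal of $F$. For small rational $\omega>0$, consider the form
$$d^T\Delta d+\sum_{i<j}\big[2\Delta_{ij}F_{ij}F_{ji}+a_{ij}(F_{ij}^2+F_{ji}^2)\big],\qquad \Delta=\begin{pmatrix}12&-8&8\\-8&6&-2\\8&-2&22\end{pmatrix},$$
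with $a_{12}=a_{23}=19$ and $a_{13}=18-\omega$. Its eigenvalues are $0,12,28$ and $a_{ij}\pm\Delta_{ij}$. So $\mu_1=0$, $\mu_2=10-\omega$ and $\mu_9=28$.

Here $QE_0=\operatorname{diag}(4,-2,6)$, so $E_0$ is stationary with cost 2. If 3 is replaced by a smaller constant, (4) holds with $\ell=1$ and $\chi=1$ for small $\omega$. Now take the essential matrix whose non-zero entries are $F_{11}=1-x$, $F_{22}=1$, $F_{33}=-x$ and $F_{13}=-F_{31}=\sqrt{x(1-x)}$. Its cost is $2-2\omega x+(30+2\omega)x^2$, which is below 2 for small $x>0$. So $E_0$ is not optimal.

This example is realized by correspondences. After adding a large integer multiple of $\|F\|^2$, the form is a non-negative rational combination of the forms $F_{ij}^2$ and $(F_{ii}\pm F_{jj})^2+(F_{ij}\pm F_{ji})^2$, with matching signs. These arise from bearings of the form $e_i$ and $(e_i\pm e_j)/\sqrt2$. Repeating correspondences realizes the combination up to scale. Shifting and scaling $Q$ affect neither the minimizers, nor the stationary points, nor (4) with $\chi=1$.

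### B. The Seven-Constraint Relaxation

**Proposition 5.1.** If a global minimizer has $g\ne0$, then neither (R) nor any of the relaxations of [1] is tight. Such instances exist arbitrarily close to every noise-free instance with $\bar\mu_2>0$ and $\bar Eb_i\ne0$ for all $i$.

*Proof.* Work in the frames of (1) and put $F=\operatorname{diag}(\sqrt{1-x^2},1,x)$. The matrix $I-FF^T$ is PSD with trace 1. Hence $\operatorname{vec}(F)\operatorname{vec}(F)^T\oplus(I-FF^T)$ is feasible for (R). Its cost is $f^\star+2gx+O(x^2)$, which is below $f^\star$ for suitable small $x$.

For the second claim, let $t,q$ be unit left and right null vectors of $\bar E$, and let $\mathcal T$ be the tangent space at $\bar E$. The map $\mathcal AF=(b_i'^TFb_i)_i$ is injective on $\bar E^\perp$, which contains $\mathcal T\oplus\mathbb R\,tq^T$. So the component $r$ of $\mathcal A(tq^T)$ orthogonal to $\mathcal A\mathcal T$ is non-zero.

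Move each $b_i'$ in the direction $\bar Eb_i$ so that the residual vector of $\bar E$ becomes $\varepsilon r+O(\varepsilon^2)$. The gradient on $\mathbb E$ at $\bar E$ is then $O(\varepsilon^2)$, and the Hessian is positive definite. So the minimizer moves by $O(\varepsilon^2)$, and $|g|=\varepsilon\|r\|^2/N+O(\varepsilon^2)$. $\square$

The tolerance in [1] therefore cannot be removed within its own relaxations. Likewise, the local stability of (R) stated in [4] cannot mean exact tightness under all small perturbations.

### C. Arbitrary Semidefinite Relaxations

A *fixed semidefinite relaxation* consists of:

- a set $\mathcal S$ of PSD matrices of any finite size, defined by affine equations that do not depend on the data;
- a semialgebraic lifting $E\mapsto X_E\in\mathcal S$ on $\mathbb E$, also independent of the data;
- for each instance, a matrix $D$ with $\langle D,X_E\rangle=f(E)$ for all $E\in\mathbb E$.

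Its value is $d^\star=\inf_{X\in\mathcal S}\langle D,X\rangle$. This covers (R), (R+), the relaxation of [3], and each level of the moment hierarchy.

**Theorem 5.1.** For every $\theta\in(0,1)$ there is a constant $K$, depending only on $\theta$, with the following property. Every fixed semidefinite relaxation has instances with $N=8$ such that
$$0<f^\star\le K\mu_2^2/\mu_9\qquad\text{and}\qquad d^\star<\theta f^\star .$$
The ratio $f^\star/\mu_2$ can be taken arbitrarily small.

*Proof. Step 1: the instances.* Fix $\eta>0$, to be chosen from $\theta$. For small $\varepsilon>0$, take the following pairs $(b',b)$, normalized to unit length:

- $(e_3,e_3)$;
- $(e_3+\varepsilon a,\ e_3)$ for $a=e_2$ and $a=\eta e_1$;
- $(e_3,\ e_3+\varepsilon a)$ for $a=e_1-e_2$ and $a=\eta(e_1+e_2)$;
- $(c,\ a+\varepsilon^2c/4)$ for $(c,a)=(e_2,e_1)$, $(e_1,e_2)$ and $\big(\frac{e_1+e_2}{\sqrt2},\frac{e_1-e_2}{\sqrt2}\big)$.

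Let $A$ be the upper-left $2\times2$ block of $E$. Near $E_0$, analytic coordinates on $\mathbb E$ are $x=(E_{13},E_{23})$, $y=(E_{31},E_{32})$ and $z=(E_{21}-E_{12})/2$. Let $E^\varepsilon$ be the point with coordinates $(\varepsilon x,\varepsilon y,\varepsilon^2z)$. At this point, the identities $EE^TE=E$ and $\det E=0$ give
$$\operatorname{sym}A=I-\tfrac{\varepsilon^2}2(xx^T+yy^T)+O(\varepsilon^3),\qquad E_{33}=\varepsilon^2x^Ty+O(\varepsilon^3).$$
Put
$$w_1=x_1^2-x_2^2+y_1^2-y_2^2,\quad w_2=2(x_1x_2+y_1y_2),\quad w_3=2x^Ty,\quad w_4=\|x\|^2-\|y\|^2 .$$
The eight residuals of $E^\varepsilon$, divided by $\varepsilon^2$, converge locally uniformly to
$$\tfrac{w_3}2,\quad\tfrac{w_3}2+x_2,\quad\tfrac{w_3}2+\eta x_1,\quad\tfrac{w_3}2+y_1-y_2,\quad\tfrac{w_3}2+\eta(y_1+y_2),\quad\tfrac{1-w_2}4\pm z,\quad\tfrac{1-w_1}4+z .$$
Let $P$ be the sum of their squares. Then $8f(E^\varepsilon)/\varepsilon^4\to P$ locally uniformly.

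*Step 2: $P\ge c_0>0$, with $c_0$ independent of $\eta$.* Otherwise the six residuals that do not involve $\eta$ tend to zero along some sequence. Then $w_3,\ x_2,\ y_1-y_2\to0$ and $w_1,w_2\to1$. The identity
$$w_1+w_2=\|x\|^2+\|y\|^2+2x_2(x_1-x_2)+2y_2(y_1-y_2)$$
shows that $(x,y)$ stays bounded. A limit point satisfies $x_1^2=1$, $2y_1^2=1$ and $x_1y_1=0$, which is impossible. Now fix $\eta$ with $3\eta^2<\theta c_0$.

*Step 3: the sizes of $f^\star$ and $\mu_2$.* Implied constants depend only on $\eta$. For any matrix $F$, with $r=\sqrt{f(F)}$, the first five residuals give
$$F_{33}=O(r),\qquad F_{13},F_{23},F_{31},F_{32}=O(r/\varepsilon).$$
The last three give
$$F_{12},\ F_{21},\ F_{11}-F_{22}=O(r+\varepsilon^2\|F\|).$$
On the hyperplane $F_{11}+F_{22}=0$ this yields $\|F\|=O(r/\varepsilon)$. Hence $\mu_2\ge c_1\varepsilon^2$ for some $c_1>0$.

Also $f^\star\le f(E_0)=O(\varepsilon^4)$. The same estimates then show that a minimizer is $\pm E^\varepsilon$ for bounded $(x,y,z)$. By Step 2, $\liminf 8f^\star/\varepsilon^4\ge c_0$. Since $\mu_9\le1$, for small $\varepsilon$ we obtain $0<f^\star\le K\mu_2^2/\mu_9$ and $f^\star/\mu_2=O(\varepsilon^2)$.

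*Step 4: if $P-\delta$ is a sum of squares of polynomials, then $\delta\le3\eta^2$.* Set $z=0$. View $x$ and $y$ as complex numbers, and put $\xi=x+iy$ and $\zeta=x-iy$. Then $\xi\zeta=w_1+iw_2$ and $\xi\bar\zeta=w_4+iw_3$.

So $w_1,\dots,w_4$ is a basis of the real bilinear forms in $(\xi,\zeta)\in\mathbb R^2\times\mathbb R^2$. Their ten products span the nine-dimensional space of forms of bidegree $(2,2)$. The only linear relation among these products is therefore $w_1^2+w_2^2=w_3^2+w_4^2$.

Define a linear functional $L$ on the polynomials of degree at most two in each of $\xi$ and $\zeta$, as follows.

- $L(1)=1$, and $L$ vanishes on forms of odd degree.
- On a quadratic form, $L$ is the sum of its values at $(x_1,x_2,y_1,y_2)=(1,0,0,0)$ and $(0,0,1,1)/\sqrt2$. Thus $L(w_1)=L(w_2)=1$ and $L(w_3)=L(w_4)=0$.
- $L(w_1^2)=L(w_1w_2)=L(w_2^2)=1$, $L(w_4^2)=2$, and $L$ vanishes on the other products $w_iw_j$. This respects the relation.

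The polynomial $P|_{z=0}-\delta$ lies in the domain of $L$. Leading terms of squares cannot cancel, so in any representation as a sum of squares each summand $\varphi^2$ has $\varphi$ of degree at most one in each of $\xi$ and $\zeta$. Write $\varphi=a_0+l+\sum_ja_jw_j$ with $l$ linear. Then
$$L(\varphi^2)=(a_0+a_1+a_2)^2+2a_4^2+L(l^2)\ge0 .$$
Applied to the eight residuals, the same formula gives $L(P|_{z=0})=\eta^2+2\eta^2$. Hence $\delta\le3\eta^2$.

*Step 5: passing to the limit in a relaxation.* Fix a relaxation. The entries of $X_E^{1/2}$ are semialgebraic functions on $\mathbb E$, so they are analytic on some non-empty open set [18]. Rotations of the two camera frames act transitively on $\mathbb E$ and preserve the spectrum of $Q$. We may therefore choose frames in which $E_0$ lies in that open set, and place our instances in these frames. Let $\mathcal U$ be the finite-dimensional span of the germs of these entries at $E_0$.

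Give $x,y$ weight 1 and $z$ weight 2. Choose a basis $u_j$ of $\mathcal U$ adapted to the filtration by weighted order of vanishing. The lowest-order parts $p_j$, of weighted degrees $k_j$, are then linearly independent polynomials. Moreover $u_j^\varepsilon:=\varepsilon^{-k_j}u_j(E^\varepsilon)\to p_j$ locally uniformly.

Suppose that $d^\star\ge\theta f^\star$ along a sequence $\varepsilon\to0$. Since $d^\star\le f^\star$, Step 3 gives a subsequence on which $8d^\star/\varepsilon^4\to\delta\ge\theta c_0$.

Slater's condition holds within the smallest face of the PSD cone that contains $\mathcal S$. Semidefinite duality therefore gives $S\succeq0$ with $\langle D,X\rangle-d^\star=\langle S,X\rangle$ on $\mathcal S$. Hence $f(E)-d^\star=\|S^{1/2}X_E^{1/2}\|^2$ is a sum of squares of elements of $\mathcal U$. That is,
$$\frac{8\,(f(E^\varepsilon)-d^\star)}{\varepsilon^4}=\sum_{j,k}G^\varepsilon_{jk}\,u_j^\varepsilon u_k^\varepsilon,\qquad G^\varepsilon\succeq0 .$$

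Integrate this identity over the unit cube in $(x,y,z)$. The left side stays bounded. The Gram matrix of the $u_j^\varepsilon$ converges to that of the $p_j$, which is positive definite. So $G^\varepsilon$ is bounded, and a subsequence converges to some $G\succeq0$.

Then $P-\delta=\sum G_{jk}p_jp_k$ is a sum of squares with $\delta\ge\theta c_0>3\eta^2$. This contradicts Step 4. Hence $d^\star<\theta f^\star$ for all small $\varepsilon$. $\square$

## VI. Conclusion

For candidates of cost below $2\mu_2$, one eigenvalue and one $3\times3$ singular value decomposition give a lower bound on the optimal cost, which is attained exactly at the stationary points satisfying (3). Tightness of (R+) and uniqueness up to sign are guaranteed when $f^\star<\mu_2^2/(2\mu_9)$. No fixed semidefinite relaxation extends this guarantee by more than a constant factor.

The results concern the epipolar error, not the reprojection error. They need $\mu_2>0$, which excludes $N\le7$ and noise-free planar scenes. The instances of Theorem 5.1 are specially constructed, and the theorem does not say how often relaxations fail in practice. We have not evaluated the conditions experimentally.
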